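# When Edge Density Forces Cliques: A Phase Transition in Combinatorial Inference without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu et al. (2018) study clique detection in Gaussian graphical models whose precision matrices have unit diagonal and edge weights at least $\theta$. We ask whether, for constant $\theta$, a graph of this kind must contain a clique proportional to its edge density. The answer depends on the value of $\theta$. For $\theta>1/4$, every vertex lies in a clique that contains a constant fraction of its neighbors. For $\theta<1/6$, there are dense graphs on $d$ vertices whose cliques have at most $d\exp(-c(\log d)^{1/3})$ vertices. The first result extends to unequal weights the linear clique theorem for graphs with bounded least eigenvalue, and the second shows that no such extension holds for all constant $\theta$. The same transition governs testing for an $s$-clique without any degree or eigenvalue assumption. Above $1/4$, $O(s\log d)$ samples suffice. Below $1/6$, $s\exp(c(\log s)^{1/3})$ samples do not, even when $d=s^2$.

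## 1. Introduction

Combinatorial inference tests whether the graph of a graphical model has a given structure, such as a clique (Neykov et al., 2019). Lu et al. (2018) explain the difficulty of these tests through edge densities. Their parameter space asks only that the precision matrix have unit diagonal and that each edge have weight at least $\theta$. In their examples, however, the null graph is empty or a single small clique, and their lower bounds concern $\theta=O(1/s)$, where $s$ is the size of the structure.

When $\theta$ is a constant, the parameter space itself restricts the graph. Positive definiteness prevents a vertex from having more than $\theta^{-2}$ pairwise nonadjacent neighbors. By Ramsey's theorem, a vertex of degree $\Delta$ then lies in a clique of size about $\Delta^{\theta^2}$. This suggests two questions. Does edge density force a clique of *proportional* size? And how many samples are needed to test for an $s$-clique when the rest of the graph is arbitrary?

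**Our Contribution:** First, we prove that for $\theta>1/4$ the clique number, the strong edge density and the maximum degree have the same order. More generally, this holds whenever the weights lie in $[\theta,\bar\theta]$ and $\theta>\gamma(1-\gamma)$, where $\gamma=\min\{\bar\theta,1/2\}$.

Second, we show that this fails for every $\theta<1/6$, by a factor larger than any power of $\log d$.

Third, we show that the sample complexity of clique testing changes accordingly.

We do not settle the range $1/6\le\theta\le1/4$. We do show that lowering the constant $1/4$ would refute the density polynomial Hales–Jewett conjecture.

**Related Work:** With equal weights, $I+\theta A$ is positive semidefinite exactly when the adjacency matrix $A$ has least eigenvalue at least $-1/\theta$. Such graphs contain cliques proportional to their average degree. This follows from the structure theory of Kim et al. (2016), and is Theorem 2.4 of Balla et al. (2025). Jin et al. (2025) obtain polynomial dependence on $\theta$. These arguments rely on the entries being discrete. Our theorem allows a continuum of weights, although for equal weights its constant is weaker than that of Jin et al. Like Balla et al., we make progress in a Euclidean potential by deleting the vertices related to a pivot. Our potential and our choice of pivot are different.

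Our counterexample starts from the forbidden-distance theorem of Frankl & Rödl (1987). On its own, that theorem gives examples only with $\theta\to0$. To keep $\theta$ constant we attach to each non-edge a certificate that a random linear test can check. This is in the spirit of cheat sheets in communication complexity (Anshu et al., 2016), and of the matrices without large monochromatic rectangles of Wang & Wu (2026). Those works do not require positive semidefiniteness or a particular value of the gap.

On the statistical side, Neykov et al. (2019) test graph properties under sparsity and eigenvalue bounds. Our test uses the conditional variance method of Misra et al. (2020), who assume a degree bound. Our lower bound hides directions of small variance, as Kelner et al. (2024) do to prove computational lower bounds.

**Notation:** We write $N(j)$ for the neighborhood of a vertex $j$, $\Delta$ for the maximum degree and $\omega$ for the clique number. For an edge set $S$, $V(S)$ is its set of endpoints. The Hamming weight of $z\in\mathbb F_2^k$ is $|z|$. We abbreviate positive semidefinite to PSD.

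**Organization:** §2 sets up the problem and §3 presents the results. Detailed proofs are in Appendices A and B.

## 2. Background

### 2.1. Parameter Space and Edge Density

For a symmetric $d\times d$ matrix $\Theta$, the graph $G(\Theta)$ joins $j\ne k$ when $\Theta_{jk}\neq0$. Following Lu et al. (2018), let
$$\mathcal M(\theta)=\{\Theta\succ0:\ \Theta_{jj}=1,\ \ \Theta_{jk}=0\text{ or }\Theta_{jk}\ge\theta\text{ for }j\ne k\}.$$
The *strong edge density* of a graph $G$ is
$$\mu'=\max_{\emptyset\ne S\subseteq E(G)}|S|/|V(S)|.$$
This is their quantity $\mu'$ for the family of all copies of $G$ in a large vertex set. Every graph with an edge satisfies $\omega-1\le2\mu'\le\Delta$.

### 2.2. Clique Testing without Sparsity

Given $n$ independent samples from $N_d(0,\Theta^{-1})$ and an integer $2\le s\le d$, we test
$$\mathcal C_0=\{\Theta\in\mathcal M(\theta):\omega<s\}\quad\text{versus}\quad\mathcal C_1=\{\Theta\in\mathcal M(\theta):\omega\ge s\}.$$
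The minimax risk is
$$R_n=\inf_\phi\Big[\sup_{\Theta\in\mathcal C_0}\mathbb P_\Theta(\phi=1)+\sup_{\Theta\in\mathcal C_1}\mathbb P_\Theta(\phi=0)\Big],$$
where $\phi$ ranges over all tests. Throughout, $\theta>0$ is a constant.

## 3. Main Results

We first show that strong edges force large cliques, and then that weaker edges do not. Finally we derive the consequences for testing.

### 3.1. A General Clique Bound

**Theorem 1.** *Let $0<\theta\le\bar\theta\le1$ and $\gamma=\min\{\bar\theta,1/2\}$, and suppose that*
$$\epsilon:=\theta-\gamma(1-\gamma)>0.$$
*There is $c=c(\theta,\epsilon)>0$ with the following property. Let $\Theta$ be PSD, with unit diagonal and off-diagonal entries in $\{0\}\cup[\theta,\bar\theta]$. Then for every vertex $j$ there is a random clique inside $N(j)$ that contains each $x\in N(j)$ with probability at least $c$. In particular, $\omega\ge c\Delta\ge2c\mu'$.*

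*Proof.* Write $\Theta$ as the Gram matrix of unit vectors. Starting from $N(j)$, we repeatedly draw a random pivot and delete all vertices orthogonal to it. For each $x$ we track the distance from the origin to the convex hull of the remaining vectors orthogonal to $x$. This distance can increase by a fixed amount only boundedly many times. We draw the pivot from the stationary distribution of a suitable Markov chain. Then, for every $x$ at once, the chance of progress is at least a constant times the chance of deletion. Appendix A gives the full proof. □

Equal weights $\theta=\bar\theta\le 1/2$ give $\epsilon=\theta^2$, so Theorem 1 contains the linear clique theorem for bounded least eigenvalue. Taking $\bar\theta=1$ covers the whole parameter space.

**Corollary 2.** *For $\theta>1/4$, we have $\omega\asymp\mu'\asymp\Delta$ uniformly over all $\Theta\in\mathcal M(\theta)$ with at least one edge, in all dimensions.*

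The entrywise square of a PSD matrix is PSD. Hence the same conclusion holds for edges of arbitrary signs whose magnitudes are at least a constant $\theta>1/2$.

### 3.2. Dense Graphs without Large Cliques

**Theorem 3.** *For every $\theta<1/6$ there is $c>0$ such that, for infinitely many $d$, some $d\times d$ matrix $\Theta\in\mathcal M(\theta)$ has*
$$\mu'\ge d/11\qquad\text{and}\qquad\omega\le d\exp\big(-c(\log d)^{1/3}\big).$$

We use Theorem 1.10 of Frankl & Rödl (1987): for each $\delta\in(0,1/2)$ there is $\beta\in(0,1)$ such that, if $w$ is even and $\delta k<w<(1-\delta)k$, then a subset of $\mathbb F_2^k$ with no two points at Hamming distance exactly $w$ has density at most $2^{-\beta k}$.

*Proof.* Fix a rational $\rho\in(1/2,1)$ such that
$$\theta_0:=\frac{\rho-1/2}{\rho+2}>\theta.$$
This is possible because $\theta_0\to1/6$ as $\rho\to1$. Call $k$ *admissible* if $w=(1+\rho)k/2$ is an even integer. All multiples of some fixed integer are admissible. Take a large admissible $k$.

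*Step 1: certificates for $|z|=w$.* Let $\mathbb K$ be the field with $2^{3k}$ elements, $g$ a generator of $\mathbb K^*$, and $\iota:\mathbb F_2^k\to\mathbb K$ an injective linear map. For $h=(a_1,\dots,a_k,b_1,\dots,b_k)\in\mathbb K^{2k}$, put $a_{k+1}=g^wa_1$. For $z\in\mathbb F_2^k$ consider the equations
$$b_i\,\iota(z)=a_i\,\iota(z)^2,\qquad(a_{i+1}+a_i)\,\iota(z)=(g+1)z_ib_i,\qquad i=1,\dots,k.\tag{1}$$
For $z\ne0$ they say that $b_i=a_i\iota(z)$ and $a_{i+1}=g^{z_i}a_i$. Thus $a_1$ determines $h$, subject to $g^wa_1=g^{|z|}a_1$. Since $g$ has order greater than $k$, the solution space $\mathcal H_z$ has $2^{3k}$ elements if $|z|=w$, and is $\{0\}$ for every other $z\neq0$.

Identify $\mathbb K^{2k}$ with $\mathbb F_2^{6k^2}$. Squaring is additive in $\mathbb K$, so the equations (1) are $\mathbb F_2$-bilinear in $(h,z)$. They are therefore linear equations in the matrix $hz^\top$. Let $\mathcal L\subseteq\mathbb F_2^{6k^2\times k}$ be the subspace that these linear equations define. Its rank-one elements are exactly the matrices $hz^\top$ with $|z|=w$ and $0\ne h\in\mathcal H_z$.

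*Step 2: the matrix.* The vertex set is the group $\Gamma=\mathbb F_2^k\times\mathcal L$, so $2^k\le|\Gamma|\le2^{7k^3}$. With $\xi$ uniform on $\mathbb F_2^{6k^2}$, define
$$\tau(x)=\frac1k\sum_{i=1}^k(-1)^{x_i},\qquad\psi(x,M)=\mathbb P(M^\top\xi=x),\qquad f(x,M)=\tau(x)\psi(x,M).$$
The function $\tau$ is an average of characters, and $\psi$ is an average of indicators of subgroups. Both give PSD matrices when evaluated at $p+q$ for $p,q\in\Gamma$, and so does their product. Hence
$$K_{pq}=\frac{\rho+2f(p+q)}{\rho+2}\tag{2}$$
is PSD with unit diagonal.

Now $\psi(x,M)$ equals $2^{-\operatorname{rank}M}$ if $x$ lies in the row space of $M$, and is zero otherwise. For $(x,M)\ne0$ there are three cases.

- If $M=0$, then $f=0$.
- If $M=hz^\top$ has rank one, then $|z|=w$. So $f=-\rho/2$ at $x=z$, $f=1/2$ at $x=0$, and $f=0$ elsewhere.
- If $M$ has rank at least two, then $|f|\le1/4$.

Consequently $K_{pq}=0$ when $p+q=(z,hz^\top)$ with $|z|=w$ and $0\ne h\in\mathcal H_z$, and $K_{pq}\ge\theta_0$ otherwise.

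*Step 3: cliques are small.* Let $A\subseteq\Gamma$ be a clique, with slices $A^M=\{x:(x,M)\in A\}$. Fix $x$ and $z$ with $|z|=w$. Each coset of the subgroup $\{hz^\top:h\in\mathcal H_z\}$ contains at most one $M$ with $x,x+z\in A^M$. Indeed, if $M$ and $M+hz^\top$ were two of them, then $A$ would contain the nonadjacent vertices $(x,M)$ and $(x+z,M+hz^\top)$.

Summing over $(x,z)$, at most a fraction $2^{2k}2^{-3k}$ of the slices contain two points at distance $w$. All other slices have density at most $2^{-\beta k}$, where $\beta$ depends only on $\rho$. Thus
$$\omega(G(K))\le2^{1-\beta k}|\Gamma|.\tag{3}$$

Put $d=|\Gamma|$, so that $k\ge(\log_2d/7)^{1/3}$. The entries of $K$ lie in $[0,1]$, and by (2) their sum is at least $d^2\rho/(\rho+2)\ge d^2/5$. Hence $\mu'\ge(d/5-1)/2\ge d/11$. For small $\eta>0$, the matrix $\Theta=(1-\eta)K+\eta I$ has the same graph and lies in $\mathcal M(\theta)$. □

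The next statement, which is conditional and is not used elsewhere, identifies $1/4$ as the likely critical value.

**Proposition 4.** *Suppose that sets of symmetric $k\times k$ matrices over $\mathbb F_2$ with no two members differing by a rank-one matrix have density $o(1)$ as $k\to\infty$. Then for every $\theta<1/4$, the ratio $\omega/\mu'$ is not bounded away from zero on $\mathcal M(\theta)$.*

*Proof.* A symmetric matrix $M$ over $\mathbb F_2$ defines a Hermitian form $\bar v^\top Mv$ on $\mathbb F_4^k$. Diagonalizing it gives the classical identity $\mathbb E_v(-1)^{\bar v^\top Mv}=(-2)^{-\operatorname{rank}M}$. Hence
$$K_{MM'}=\tfrac13+\tfrac23(-2)^{-\operatorname{rank}(M+M')}$$
is PSD. It vanishes at rank one and is at least $1/4$ at every other rank. Its cliques are the sets in the hypothesis. As in the last paragraph of the previous proof, its graph is dense and $(1-\eta)K+\eta I\in\mathcal M(\theta)$ for small $\eta$. □

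The hypothesis is the version with loops of the clique-difference problem of Gowers (2009) and Alon (2023). It follows from the density polynomial Hales–Jewett conjecture; see de Rancourt et al. (2026).

### 3.3. Lower and Upper Bounds for Testing

**Theorem 5.** *For the problem in §2.2, the following hold with constants depending only on $\theta$.*

*(i) If $\theta<1/6$, $d\ge s^2$ and $n\le s\exp(c(\log s)^{1/3})$, then $R_n\to1$ as $s\to\infty$.*

*(ii) If $\theta<2/3$ and $n=o(s/\log s)$, then $R_n\to1$ as $s\to\infty$.*

*(iii) If $\theta>1/4$ and $n\ge Cs\log d$, then $R_n\le1/d$.*

*Proof.* For the lower bounds, we join two new vertices to every vertex of a graph with clique number $s-2$, and hide whether they are adjacent to each other. For the upper bound, Theorem 1 bounds the degrees under the null hypothesis, and a larger degree can be detected from conditional variances. Appendix B gives the full proof. □

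For $s^2\le d\le s^{O(1)}$, the results can be summarized as follows.

- **Strong Edges ($1/4<\theta<2/3$):** Edge density forces proportional cliques, and the sample complexity is $s$ up to logarithmic factors.
- **Weaker Edges ($\theta<1/6$):** Edge density does not force proportional cliques, and the sample complexity exceeds $s$ times any power of $\log s$.

## 4. Conclusion

In the model of Lu et al. (2018), the value of a constant signal strength decides whether the absence of large cliques implies sparsity of the same order. It thereby changes the rate of clique testing. The combinatorial transition lies in $[1/6,1/4]$. We have not determined whether the ratio $\mu'/\omega$ can be polynomial in $\omega$ at constant $\theta$. Our test takes time $d^{O(s)}$, and we have not studied what efficient tests can achieve.

## A. Proof of Theorem 1

Write $\Theta_{xy}=\langle u_x,u_y\rangle$ with unit vectors $u_x$, and write $x\perp y$ when $\Theta_{xy}=0$. Each $x\in N(j)$ has $\langle u_x,u_j\rangle\ge\theta$. By Bessel's inequality, $N(j)$ contains at most $q=\lfloor\theta^{-2}\rfloor$ pairwise orthogonal vertices.

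### A.1. The Potential

For a nonempty vertex set $A$, let $m_A$ be the point of least norm in the convex hull of $\{u_y:y\in A\}$, and let $\nu(A)=\|m_A\|^2\in[0,1]$. Optimality gives $\langle m_A,v\rangle\ge\nu(A)$ for every $v$ in that hull. Hence, for $\emptyset\ne A'\subseteq A$,
$$\nu(A')\ge\nu(A)+\|m_{A'}-m_A\|^2.\tag{4}$$
Call $A$ *small* if $|A|\le2/\epsilon$. If $A$ is not small, comparison with the centroid gives
$$\nu(A)\le\bar\theta+1/|A|\le\bar\theta+\epsilon/2.\tag{5}$$

A subset $A'$ of a nonempty set $A$ is a *reduction* of $A$ if one of the following holds:

- $A'$ is empty;
- $A'$ is nonempty and $\nu(A')\ge\nu(A)+\epsilon^2/16$;
- $A$ is small and $A'\ne A$.

By (4), $\nu$ never decreases along a decreasing chain of nonempty sets. So any decreasing chain contains at most $1+16/\epsilon^2+2/\epsilon$ reductions, and hence at most $L=\lfloor19/\epsilon^2\rfloor$.

### A.2. Choosing a Pivot

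Fix $U\subseteq N(j)$. For $x\in U$ let $O(x)=\{y\in U:y\perp x\}$, and let $U^*=\{x\in U:O(x)\ne\emptyset\}$. For $r,x\in U^*$, say that $r$ *helps* $x$ if $O(x)\setminus O(r)$ is a reduction of $O(x)$.

**Lemma 6.** *Let $y\in U$ and $\emptyset\ne B\subseteq O(y)$. There is a distribution $p_B$ on $B$ such that, for every $x\in B$, a vertex $r\sim p_B$ helps $x$ with probability at least $\epsilon/4$.*

*Proof.* If $B$ is small, take $p_B$ uniform. Then $r=x$ with probability at least $\epsilon/2$, and $x$ helps itself.

Otherwise choose $p_B$ with $\mathbb Eu_r=m_B$. Fix $x\in B$ and put $A=O(x)$, so that $y\in A$. If $A$ is small, then every $r\in B$ helps $x$, because $y\in O(r)$.

Suppose that neither set is small. We have
$$\langle u_x,u_y\rangle=\langle u_x,m_A\rangle=\langle u_y,m_B\rangle=0,\qquad\langle u_y,m_A\rangle\ge\nu(A),\qquad\langle u_x,m_B\rangle\ge\nu(B).$$
Therefore
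$$0\le\|\gamma(u_x-u_y)+m_A-m_B\|^2\le2\gamma^2+(1-2\gamma)\big(\nu(A)+\nu(B)\big)-2\langle m_A,m_B\rangle.$$
If $\gamma=1/2$, the middle term vanishes. If $\gamma<1/2$, then $\bar\theta=\gamma$ and we apply (5). In both cases
$$\mathbb E\langle m_A,u_r\rangle=\langle m_A,m_B\rangle\le\gamma(1-\gamma)+\epsilon/2=\theta-\epsilon/2.$$
The variable $\langle m_A,u_r\rangle$ is nonnegative. By Markov's inequality, it is at most $\theta-\epsilon/4$ with probability at least $\epsilon/4$.

Take such an $r$ and put $A'=A\setminus O(r)$. If $A'$ is empty, it is a reduction of $A$. Otherwise every vector indexed by $A'$ has inner product at least $\theta$ with $u_r$, so $\langle m_{A'},u_r\rangle\ge\theta$. Then $\|m_{A'}-m_A\|\ge\epsilon/4$, and $A'$ is a reduction by (4). □

A pivot that helps $x$ may also delete it. Let $H(x)$ be the set of $r\in U^*\setminus O(x)$ that help $x$, and put $\kappa=(\epsilon/4)^q/q$.

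**Lemma 7.** *If $U^*\ne\emptyset$, there is a distribution $\pi$ on $U^*$ such that $\pi(H(x))\ge\kappa\,\pi(O(x))$ for every $x\in U^*$.*

*Proof.* Define a Markov kernel $P$ on $U^*$ as follows. From the state $y$, set $r_0=y$. As long as
$$B_i=O(r_0)\cap\dots\cap O(r_i)$$
is nonempty, draw $r_{i+1}\sim p_{B_i}$. The resulting vertices $r_0,\dots,r_\ell$ are pairwise orthogonal, so $1\le\ell<q$. Move to a uniformly random one of $r_1,\dots,r_\ell$.

Let $x\in O(y)=B_0$. Since $B_\ell=\emptyset$, there is a first index $T\in\{1,\dots,\ell\}$ with $x\notin B_T$. Given any history with $x\in B_{i-1}$, Lemma 6 shows that $r_i$ helps $x$ with probability at least $\epsilon/4$. Hence all of $r_1,\dots,r_T$ help $x$ with probability at least $(\epsilon/4)^q$. In that event $r_T\in H(x)$, since $x\notin O(r_T)$.

Thus $P(y,H(x))\ge\kappa$ whenever $y\in O(x)$. Any stationary distribution $\pi$ of $P$ satisfies
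$$\pi(H(x))=\sum_y\pi(y)P(y,H(x))\ge\kappa\,\pi(O(x)).\qquad\square$$

### A.3. The Deletion Process

Start with $U=N(j)$. While $U^*\ne\emptyset$, draw $r$ from the distribution in Lemma 7 for the current $U$, and replace $U$ by $U\setminus O(r)$. Each step deletes a vertex, so the process ends, and it ends in a clique.

Fix $x\in N(j)$. Call a step *decisive* if $x\in U^*$ and $r\in O(x)\cup H(x)$, and *favorable* if in addition $r\in H(x)$. The vertex $x$ is deleted only in a decisive step that is not favorable. Given the past, and given that the current step is decisive, Lemma 7 shows that it is favorable with probability at least $\kappa/(1+\kappa)\ge\kappa/2$.

The sets $O(x)$ form a decreasing chain, and each favorable step is a reduction. After $L$ favorable steps no further decisive step can occur, since it would give an $(L+1)$-th reduction with positive probability. So $x$ survives with probability at least $c=(\kappa/2)^L$. Taking $j$ of maximum degree gives a clique of expected size at least $c\Delta$. □

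## B. Proof of Theorem 5

### B.1. Hiding One Edge

**Lemma 8.** *Fix $\theta<\theta_0\le2/3$. Let $u_1,\dots,u_m,e$ be unit vectors with $\langle u_x,e\rangle\ge3\theta_0/2$, and suppose that the Gram matrix $K$ of $u_1,\dots,u_m$ has entries in $\{0\}\cup[\theta_0,1]$. Let $W\in\mathbb R^{m\times r}$ have unit rows, with $W^\top W\succeq\frac m{4r}I$, and suppose that $WW^\top$ vanishes wherever $K$ does. Let $s=\omega(G(K))+2$ and $d\ge m+2$. If $m\to\infty$ and $nr^5(\log m)/m\to0$, then $R_n\to1$.*

*Proof.* Adding isolated vertices changes nothing, so let $d=m+2$. Fix a small constant $\eta\in(0,1/9]$.

*The two priors.* Let $\Theta_*$ be the Gram matrix of
$$\sqrt{1-2\eta}\,u_1,\ \dots,\ \sqrt{1-2\eta}\,u_m,\ \tfrac23e,\ \tfrac23e$$
plus $\operatorname{diag}(\eta,\dots,\eta,1/9,1/9)$. Let $V\in\mathbb R^{d\times r}$ consist of the rows of $\sqrt\eta\,W$ followed by two equal rows of norm $2/3$. For $\sigma\in\{\pm1\}^d$, put $D_\sigma=\operatorname{diag}(\sigma)$ and
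$$\Theta_\sigma=\Theta_*+D_\sigma VV^\top D_\sigma.$$
This matrix is positive definite with unit diagonal. Its other entries are as follows.

- Among the first $m$ vertices, an entry is zero where $K$ is zero, and at least $\theta_0-3\eta$ elsewhere.
- Between those vertices and the last two, each entry is at least $\sqrt{1-2\eta}\,\theta_0-\sqrt\eta$.
- Between the last two vertices, the entry is $\frac49(1+\sigma_{m+1}\sigma_{m+2})$.

For small $\eta$, therefore, $\Theta_\sigma\in\mathcal C_1$ if $\sigma_{m+1}=\sigma_{m+2}$, and $\Theta_\sigma\in\mathcal C_0$ otherwise.

Put $\Sigma=\Theta_*^{-1}$. Then $\|\Sigma\|\le1/\eta$ and $\Sigma_{xx}\ge1/(\Theta_*)_{xx}\ge1$. Put also
$$C_\sigma=\Sigma^{1/2}D_\sigma V,\qquad\lambda=\eta m/(8r),\qquad v=d/\eta^2.$$
Call $\sigma$ *good* if $C_\sigma^\top C_\sigma\succeq\lambda I$. Write $V_x$ for the $x$-th row of $V$ as a column vector. For uniform $\sigma$,
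$$\mathbb EC_\sigma^\top C_\sigma=\sum_x\Sigma_{xx}V_xV_x^\top\succeq2\lambda I,\qquad\mathbb E\|C_\sigma^\top C_\sigma-\mathbb EC_\sigma^\top C_\sigma\|_F^2\le2\|\Sigma\|_F^2\le2v.$$
So $\sigma$ is good with probability $1-O(r^2/m)\to1$. Each event
$$E_b=\{\sigma\text{ is good and }\Theta_\sigma\in\mathcal C_b\},\qquad b=0,1,$$
eventually has probability at least $1/4$. Let $P_b$ be the law of $n$ samples when $\sigma$ is uniform on $E_b$, and let $P_*=N_d(0,\Sigma)^{\otimes n}$.

*The second moment.* Put $G_\sigma=I+C_\sigma^\top C_\sigma$. In terms of $Y=\Sigma^{-1/2}X$, the likelihood ratio of one sample against $N_d(0,\Sigma)$ is
$$L_\sigma=(\det G_\sigma)^{1/2}\exp(-\|C_\sigma^\top Y\|^2/2).$$
Let $Q=C_\sigma^\top C_{\sigma'}$ and $T=G_\sigma^{-1/2}QG_{\sigma'}^{-1/2}$. A Gaussian integral gives
$$Z:=\mathbb E_*L_\sigma L_{\sigma'}=(\det G_\sigma\det G_{\sigma'})^{1/2}\det\begin{pmatrix}G_\sigma&Q\\Q^\top&G_{\sigma'}\end{pmatrix}^{-1/2}=\det(I-TT^\top)^{-1/2}.$$
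If $\|T\|_F^2\le1/2$, then $\log Z\le\|T\|_F^2$. In all cases $Z\le\sup L_\sigma\le e^{\Lambda/2}$, where $\Lambda=r\log(1+d/\eta)\ge1$. So for good $\sigma,\sigma'$,
$$\log Z\le\Lambda\|T\|_F^2\le\Lambda\|Q\|_F^2/\lambda^2.$$
Now $\chi^2(P_b,P_*)$ is the mean of $Z^n-1$ over $E_b\times E_b$. It follows that, for independent uniform $\sigma,\sigma'$,
$$\chi^2(P_b,P_*)\le16\,\mathbb E\big[\exp(n\Lambda\|Q\|_F^2/\lambda^2)-1\big].$$

Given $\sigma$, each entry $Q_{ij}=\sum_x(\Sigma D_\sigma V)_{xi}V_{xj}\sigma'_x$ is a Rademacher sum whose squared coefficients total at most $v$. Hence $\mathbb Ee^{tQ_{ij}^2}\le(1-2tv)^{-1/2}$ for $0\le2tv<1$. Jensen's inequality over the $r^2$ entries yields
$$\chi^2(P_b,P_*)\le16\Big[\big(1-2n\Lambda r^2v/\lambda^2\big)^{-1/2}-1\Big]\to0,$$
because $n\Lambda r^2v/\lambda^2=O(nr^5(\log m)/m)$. Thus the total variation distance between $P_0$ and $P_1$ tends to zero, and $R_n\to1$. □

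### B.2. The Lower Bounds

For (ii), apply Lemma 8 with $m=s-2$, all $u_x=e$, $\theta_0=2/3$, and $W$ the all-ones column.

For (i), use the construction in Theorem 3 with the largest admissible $k$ such that $2^{7k^3}\le\sqrt s$. Then $k\asymp(\log s)^{1/3}$ and $|\Gamma|\le\sqrt s$. By (2), $K$ is the Gram matrix of unit vectors whose inner product with a common unit vector $e$ is
$$\sqrt{\rho/(\rho+2)}\ge1/\sqrt5\ge3\theta_0/2.$$
Let $r=k+1$, and give the vertex $(x,M)$ the unit row
$$(1+\rho)^{-1/2}\big(\sqrt\rho,\ k^{-1/2}(-1)^{x_1},\dots,k^{-1/2}(-1)^{x_k}\big).$$
Two such rows are orthogonal when $|x+x'|=w$, and so wherever $K$ vanishes. The sum of their outer products over $\Gamma$ is
$$\frac{|\Gamma|}{1+\rho}\operatorname{diag}(\rho,1/k,\dots,1/k)\succeq\frac{|\Gamma|}{2k}I.$$

Let $\omega_0=\omega(G(K))$ and write $s-2=t\omega_0+t'$ with $0\le t'<\omega_0$. Repeat each vector and its row $t$ times, and add $t'$ copies of $e$ with arbitrary unit rows. The new graph has clique number exactly $s-2$. It has $m=t|\Gamma|+t'\le2t|\Gamma|$ vertices, so $W^\top W\succeq\frac m{4r}I$.

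For large $s$ we have $t\ge s/(2\omega_0)$, and (3) gives
$$s\,2^{\beta k}/4\le m\le(s-2)|\Gamma|\le s^2-2.$$
Also $r^5\log m=O(k^8)$. So Lemma 8 applies whenever $n\le s\,2^{\beta k/2}$, which proves (i).

### B.3. The Upper Bound

Let $\theta>1/4$, take $c$ from Theorem 1, and put $D=\min\{\lfloor s/c\rfloor,d-1\}$. Every $\Theta\in\mathcal C_0$ has $\Delta\le D$.

For $j\notin S$, let $v_j(S)=\operatorname{Var}(X_j\mid X_S)$. If $S\supseteq N(j)$, then $v_j(S)=1/\Theta_{jj}=1$. If $S$ misses a neighbor $k$, then
$$v_j(S)\ge\operatorname{Var}\big(X_j\mid X_{[d]\setminus\{j,k\}}\big)=\frac1{1-\Theta_{jk}^2}\ge1+\theta^2.$$

Let $\hat v_j(S)$ be the residual sum of squares from regressing $X_j$ on $X_S$, divided by $n-|S|$. For every $\Theta\succ0$, the ratio $\hat v_j(S)/v_j(S)$ has the law of $\chi^2_{n-|S|}/(n-|S|)$. Put $\delta=\theta^2/4$. There are at most $d^{D+1}$ pairs $(j,S)$ with $|S|\le D$. All their ratios lie in $[1-\delta,1+\delta]$, except with probability at most
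$$2d^{D+1}e^{-(n-D)\delta^2/8}\le1/(2d),$$
provided that $n\ge Cs\log d$.

Say that a set $S$ with $|S|\le D$ *passes* for $j$ if $\hat v_j(S)\le1+\delta$. Since $(1+\theta^2)(1-\delta)>1+\delta$, on the event above $S$ passes exactly when $S\supseteq N(j)$.

The test rejects if some vertex has no passing set. On the event above, that vertex has degree greater than $D$, so $\Theta\in\mathcal C_1$. Otherwise the smallest passing sets are the true neighborhoods, and the test rejects exactly when the recovered graph contains an $s$-clique. Each error probability is at most $1/(2d)$, which proves (iii). □
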